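\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}

\newtcolorbox{problemBox}{colback=white,colframe=black,boxrule=0.5pt}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{claim}{Claim}

\begin{document}

\title{How Many Deviators Can Be Kept from Blocking?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\sc Stable Roommates} instance may have no stable matching. Glitzner, Kwanashie and Manlove proposed to protect only the \emph{deviators}, the agents who would act on a blocking pair, and showed that deciding whether all of them can be protected is {\sf NP-complete}. We ask how many matchings are needed so that every deviator is non-blocking in at least one of them. Preferences are strict, and matchings need not have maximum cardinality.

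We show that three matchings always suffice, even if every agent is a deviator, and that they can be found in quadratic time. Three can be necessary, and deciding whether two suffice is {\sf NP-complete}. In particular, a third of the deviators, by number or by weight, can always be kept out of all blocking pairs.

For weighted deviators, this gives the best possible constant approximation ratio: exceeding $1/3$ by any constant is {\sf NP-hard}. For unweighted deviators, we achieve ratio $4/9$. If some matching has no blocking deviator, our algorithm protects half of the deviators, and we prove that protecting any larger constant fraction is {\sf NP-hard}.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the {\sc Stable Roommates} problem with incomplete lists ({\sc sri}), each agent strictly ranks some of the others, and the agents are to be paired up. Two agents \emph{block} a matching if each prefers the other to their present situation. Gale and Shapley \cite{gs} observed that blocking pairs can be unavoidable, and Irving \cite{irving} showed how to decide efficiently whether they are.

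A blocking pair only does damage if one of its members takes the initiative. Glitzner, Kwanashie and Manlove \cite{gkm} therefore divide the agents into \emph{deviators}, who would, and \emph{conformists}, who would not. Let us say that a matching \emph{settles} an agent who lies in none of its blocking pairs. They prove that deciding whether one matching settles all deviators is {\sf NP-complete}.

When no such matching exists, a market designer might let the deviators take turns, or draw the matching by lottery. How useful this is depends on the answer to the following question, which to our knowledge has not been asked.

\textbf{Question:} Into how many groups must the deviators be split so that each group is settled by some matching?

It is not evident that the number is bounded. One badly matched agent can block with almost everybody, and giving that agent a better partner displaces somebody else, who may do the same. Any constant bound would let us settle a constant fraction of the deviators at once. This leads to a second question, in a direction suggested in the conclusion of \cite{gkm}.

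\textbf{Question:} What fraction of the deviators can an efficient algorithm settle?

\subsection{Our Contributions}

All results concern strict preferences, and matchings may have any size unless stated otherwise.

We prove that \emph{three groups always suffice} (Theorem \ref{thm:three}). The three matchings do not depend on who the deviators are, so every instance has a lottery that settles each agent with probability at least $1/3$. Moreover, every instance with $n$ agents has a matching with at most $2n/3$ blocking agents. All three constants are tight. Deciding whether two groups suffice is {\sf NP-complete}, even when all agents are deviators (Theorem \ref{thm:two}).

For the second question, we determine two exact thresholds, assuming {\sf P}$\neq${\sf NP}.
\begin{itemize}
\item If deviators have weights, such as their likelihood of deviating, the best approximation ratio is $1/3$. A third of the weight can always be settled. Settling a larger constant fraction is {\sf NP-hard}, even when almost all of the weight can be settled (Theorem \ref{thm:weighted}).
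\item If deviators are unweighted and some matching settles them all, the best achievable fraction is $1/2$ (Theorems \ref{thm:half} and \ref{thm:unweighted}). For lists of unbounded length, this strengthens the {\sf NP-completeness} result of \cite{gkm} to an optimal gap.
\end{itemize}
On arbitrary unweighted instances, our algorithm has ratio $4/9$, so weights make the problem strictly harder to approximate. We do not close the remaining gap between $4/9$ and $1/2$.

\subsection{Structure of the Paper}

Section \ref{sec:background} collects definitions and earlier work. Section \ref{sec:three} constructs the three groups, and Section \ref{sec:half} gives the algorithm for unweighted deviators. The hardness results are in Section \ref{sec:hard}. Section \ref{sec:conclusion} contains a summary and open questions.

\section{Background}
\label{sec:background}

\subsection{Formal Definitions}

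\begin{definition}[Instances and matchings]
An {\sc sri} instance $I=(A,\succ)$ has a set $A$ of $n$ agents. Each $a\in A$ has a strict ranking $\succ_a$ of its \emph{acceptable} agents, followed by $a$ itself. Acceptability is symmetric. A \emph{matching} $M$ is a set of disjoint acceptable pairs. We write $M(a)$ for the partner of $a$, and $M(a)=a$ if there is none. An acceptable pair $\{a,b\}$ \emph{blocks} $M$ if $b\succ_a M(a)$ and $a\succ_b M(b)$.
\end{definition}

\begin{definition}[Settled agents]
An agent is \emph{blocking} in $M$ if it lies in a blocking pair, and \emph{settled} otherwise. A set $X\subseteq A$ is \emph{stabilisable} if some matching settles all of its members.
\end{definition}

We write $D\subseteq A$ for the set of deviators, $\nu$ for the size of a maximum-cardinality matching, and $[K]$ for $\{1,\dots,K\}$. The instance $I_D$ is obtained from $I$ by making all pairs of two conformists unacceptable. Our optimisation problem is the following.

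\begin{problemBox}
{\sc Weighted-Settle-sri}\\
\textbf{Input:} {\sc sri} instance $I$, deviators $D$, and weights $w:D\to\mathbb N$.\\
\textbf{Output:} A matching that maximises the total weight of the settled deviators.
\end{problemBox}

The case of unit weights is {\sc Settle-sri}. It has the same optimal solutions as {\sc Deviator-BA-sri} \cite{gkm}, which minimises the number of blocking deviators.

\begin{definition}[Stable partition]
A \emph{stable partition} is a permutation $\pi$ of $A$, with $\pi(a)$ equal or acceptable to $a$ for every $a$, such that
\begin{enumerate}
\item[(T1)] $\pi(a)\succeq_a\pi^{-1}(a)$ for every agent $a$, and
\item[(T2)] no acceptable pair $\{a,b\}$ has both $b\succ_a\pi^{-1}(a)$ and $a\succ_b\pi^{-1}(b)$.
\end{enumerate}
We call $\pi^{-1}(a)$ the \emph{predecessor} of $a$.
\end{definition}

\begin{theorem}[Tan \cite{tan91}; see also {\cite[Theorem 2]{bck}}]
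\label{thm:tan}
Every {\sc sri} instance has a stable partition, and one can be found in $O(n^2)$ time.
\end{theorem}

We reduce from two standard problems. The first is {\sf NP-complete} \cite[SP4]{gj}.

\begin{problemBox}
{\sc Set Splitting}\\
\textbf{Input:} A non-empty family $\mathcal S$ of subsets of a finite set $U$.\\
\textbf{Question:} Can $U$ be coloured red and blue so that every $S\in\mathcal S$ contains both colours?
\end{problemBox}

\begin{problemBox}
{\sc Label Cover}\\
\textbf{Input:} A bipartite graph with sides $Y$ and $Z$ that is regular on each side, an alphabet $\Sigma$, and a map $\rho_{yz}:\Sigma\to\Sigma$ for every edge $yz$.\\
\textbf{Output:} A labelling $\ell:Y\cup Z\to\Sigma$ that maximises the fraction of \emph{satisfied} edges, that is, edges with $\rho_{yz}(\ell(y))=\ell(z)$. This maximum is the \emph{value} of the instance.
\end{problemBox}

\begin{theorem}[\cite{almss,raz}; see \cite{feige} for the regular form]
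\label{thm:lc}
For every $\eta>0$, there is an alphabet $\Sigma$ for which it is {\sf NP-hard} to distinguish {\sc Label Cover} instances of value $1$ from those of value at most $\eta$.
\end{theorem}

\subsection{Related Work}

Glitzner, Kwanashie and Manlove \cite{gkm} showed that deciding whether $D$ is stabilisable is {\sf NP-complete}, and noted that this also follows from a reduction of Cechl\'arov\'a and Fleiner \cite{cf}. They observed that $D$ is stabilisable if $I_D$ is bipartite. They also gave parametrised algorithms, and polynomial-time algorithms for lists of length at most 2.

Most work on almost-stable matchings minimises instability. Abraham, Bir\'o and Manlove \cite{abm} proved that the minimum number of blocking pairs is hard to approximate, and Bir\'o, Manlove and Mittal \cite{bmm} obtained similar results for maximum-cardinality matchings in bipartite instances. Glitzner and Manlove \cite{minimax} studied the largest number of blocking pairs per agent. Closest to our objective, Chen, Hermelin, Sorge and Yedidsion \cite{chen} proved that minimising the number of blocking agents is {\sf NP-hard}, and {\sf W[1]-hard} with respect to the optimum. We know of no earlier guarantee that a constant fraction of the agents can be settled.

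Tan \cite{tan90} showed how to find a largest set of pairs that are stable among themselves. Such a matching need not settle many agents, since blocking pairs with the excluded agents are ignored (Remark \ref{rm:tan}). B\'erczi, Cs\'aji and Kir\'aly \cite[Theorem 4]{bck} reproved Tan's result by counting agents who do better or worse than their predecessor in a stable partition. The analysis in Section \ref{sec:half} extends that count to matchings with blocking agents and to instances with conformists.

Connor et al.\ \cite{popdim} showed that three matchings form a popular winning set in any roommates instance, even with weights and ties. They also obtain the number three by colouring a sparse auxiliary graph, but their guarantee concerns votes between matchings rather than blocking pairs. In Section \ref{sec:hard}, the encoding of labels follows Feige's reduction for maximum coverage \cite{feige}, and the use of many layers of equal weight is familiar from multilayered PCPs \cite{dgkr}.

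\section{Three Groups Always Suffice}
\label{sec:three}

To settle a set $X$, we let its members propose to the agents outside $X$. This rules out blocking pairs with exactly one member in $X$. To rule out the pairs inside $X$ as well, we use a stable partition to give each proposer a fallback partner who will never reject them.

\begin{definition}[Supported sets]
Let $\pi$ be a stable partition of $I_D$. A set $X\subseteq D$ is \emph{$\pi$-supported} if there is an injective map $g:X\to A$ such that, for each $x\in X$, either $g(x)=\pi(x)=x$, or $g(x)\in\{\pi(x),\pi^{-1}(x)\}\setminus X$.
\end{definition}

\begin{lemma}
\label{lem:support}
Given a $\pi$-supported set $X$, a matching of $I$ that settles $X$ can be found in $O(n^2)$ time. Such a matching with at least $\nu-|X|$ pairs can be found in polynomial time.
\end{lemma}
\begin{proof}
Run the Gale--Shapley algorithm on the acceptable pairs between $X$ and $A\setminus X$, with $X$ proposing. Call the result $N$. All acceptable pairs that meet $X$ belong to $I_D$, so (T2) applies to them. By (T1), each $x\in X$ has $g(x)\succeq_x\pi^{-1}(x)$, and $y=g(x)$ has $x\succeq_y\pi^{-1}(y)$.

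We claim that no $x\in X$ is ever rejected by $g(x)$. Otherwise, consider the first such rejection, in which $y=g(x)$ rejects $x$ in favour of $x'$. We have $y\neq g(x')$ by injectivity, and $x'$ has not yet been rejected by $g(x')$. Hence
\[
y\succ_{x'}g(x')\succeq_{x'}\pi^{-1}(x')
\qquad\text{and}\qquad
x'\succ_y x\succeq_y\pi^{-1}(y),
\]
which contradicts (T2).

Thus $N(x)\succeq_x g(x)\succeq_x\pi^{-1}(x)$ for every $x\in X$. By (T2), no two members of $X$ block $N$. No pair with exactly one member in $X$ blocks $N$, because $N$ is stable in the bipartite instance. So $N$ settles $X$.

Finally, take a maximum-cardinality matching, and add to $N$ those of its pairs that are disjoint from all pairs of $N$. At most $2|N|$ pairs are left out, so the result has size at least $\nu-|N|\geq\nu-|X|$. Nobody becomes worse off, so no new blocking pair arises.
\end{proof}

\begin{theorem}
\label{thm:three}
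For every {\sc sri} instance, one can find in $O(n^2)$ time a partition of $A$ into three (possibly empty) sets $X_1,X_2,X_3$, and matchings $M_1,M_2,M_3$, such that $M_i$ settles $X_i$.
\end{theorem}
\begin{proof}
Compute a stable partition $\pi$ of $I=I_A$. Colour its cycles with three colours so that $a$ and $\pi(a)$ have different colours whenever $\pi(a)\neq a$. Each colour class is $\pi$-supported, with $g=\pi$. Apply Lemma \ref{lem:support} to each class.
\end{proof}

\begin{corollary}
\label{cor:third}
For every {\sc sri} instance, each of the following exists and can be found in polynomial time:
\begin{enumerate}
\item[(a)] a lottery over matchings that settles every agent with probability at least $1/3$;
\item[(b)] for given $D$ and $w$, a matching that settles deviators of total weight at least $w(D)/3$;
\item[(c)] a matching with at most $2n/3$ blocking agents;
\item[(d)] for given $D$ and integer $0\leq t\leq\lceil|D|/3\rceil$, a matching with at least $\nu-t$ pairs that settles at least $t$ deviators.
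\end{enumerate}
\end{corollary}
\begin{proof}
For (a), choose uniformly among $M_1,M_2,M_3$. Parts (b) and (c) follow by averaging. For (d), some colour class contains $t$ deviators. They form a $\pi$-supported set, so Lemma \ref{lem:support} applies.
\end{proof}

These bounds are tight. Let three agents $a^0,a^1,a^2$ have the lists $a^s:a^{s+1}\;a^{s+2}$, with superscripts modulo 3. Every matching leaves some $a^s$ unmatched, and $a^s$ blocks with $a^{s-1}$. In disjoint copies of this instance, no matching settles more than $n/3$ agents. For the size bound in (d), take disjoint paths of four agents. In each path, the two middle agents rank each other first, and one of them is the only deviator. Every settled deviator then costs one pair.

\begin{remark}
\label{rm:tan}
Pairing agents along the cycles of $\pi$ would not be enough. Add disjoint acceptable pairs to the three-agent instance above. Let each new agent rank $a^0,a^1,a^2$ above its mate, and let $a^0,a^1,a^2$ rank the new agents last. The 3-cycle and the new pairs form a stable partition, but a matching along its cycles settles at most one agent.
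\end{remark}

\begin{remark}
No constant fraction can be guaranteed if the matching must have maximum cardinality. A path with an even number of agents has a unique perfect matching. If each inner agent prefers the neighbour to whom it is not matched, then only the two ends are settled.
\end{remark}

\section{A Better Algorithm for Unweighted Deviators}
\label{sec:half}

A cycle of $\pi$ supports only a third of its members when it has length three. We now show that if $\pi$ has many odd cycles, then even an optimal matching has to pay for them.

\begin{theorem}
\label{thm:half}
Let $(I,D)$ be an instance of {\sc Settle-sri}, and let $\beta$ be the minimum number of blocking deviators over all matchings. In $O(n^2)$ time, one can find a matching that settles at least
\[
\max\left\{\frac{|D|}{2}-\frac{3\beta}{4},\ \frac49\,(|D|-\beta)\right\}
\]
deviators. Thus {\sc Settle-sri} has a $4/9$-approximation algorithm, which settles at least half of the deviators whenever $D$ is stabilisable.
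\end{theorem}
\begin{proof}
Compute a stable partition $\pi$ of $I_D$. Put every deviator fixed by $\pi$ into a set $X$. In each cycle $C$ of length at least 2, choose $\lfloor|C|/2\rfloor$ disjoint pairs of consecutive agents. Each pair is acceptable in $I_D$, so it contains a deviator. Put exactly one deviator from each pair into $X$, and let $g$ map it to the other member. Then $X$ is $\pi$-supported, and we output the matching of Lemma \ref{lem:support}. It remains to bound $|X|$.

Let $M$ be an optimal matching of $I$, so that $M$ settles $\tau=|D|-\beta$ deviators. From now on, the words settled and blocking refer to $M$. Call an agent $a$ \emph{worse} if $\pi^{-1}(a)\succ_a M(a)$. Call it \emph{better} if $M(a)\succ_a\pi^{-1}(a)$ and $M(a)\neq\pi(a)$. The remaining agents are exactly those with $M(a)\in\{\pi(a),\pi^{-1}(a)\}$. We will use the following fact:
\begin{equation}
\label{eq:fact}
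\text{if $\pi(a)$ is worse and $a$ is not better, then $\{a,\pi(a)\}$ blocks $M$.}
\end{equation}
Indeed, $\pi(a)$ prefers $a$ to its partner, and in particular $M(a)\neq\pi(a)$. As $a$ is not better, $\pi(a)\succeq_a\pi^{-1}(a)\succeq_a M(a)$, and so $\pi(a)\succ_a M(a)$.

Give every agent the charge
\[
h(a)=\mathbf 1(a\text{ is a settled deviator})-\mathbf 1(a\text{ is a better deviator})+\mathbf 1(\pi(a)\text{ is worse}).
\]

\begin{claim}
\label{cl:charge}
We have $h(a)\leq1$ for all $a$, and $\sum_{a\in A}h(a)\geq\tau$.
\end{claim}
\begin{proof}[Proof of Claim \ref{cl:charge}]
\renewcommand{\qedsymbol}{$\blacksquare$}
If $a$ is settled and $\pi(a)$ is worse, then $a$ is better by \eqref{eq:fact}. This gives the first assertion.

Now let $a$ be a better deviator and let $b=M(a)$. The pair $\{a,b\}$ is acceptable in $I_D$, so (T2) gives $\pi^{-1}(b)\succeq_b a$. Equality is impossible because $b\neq\pi(a)$, and hence $b$ is worse. There are therefore at least as many worse agents as better deviators, which gives the second assertion.
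\end{proof}

\begin{claim}
\label{cl:odd}
Let $C$ be a cycle of $\pi$ of odd length at least 3. If $h(a)=1$ for all $a\in C$, then every agent of $C$ is blocking.
\end{claim}
\begin{proof}[Proof of Claim \ref{cl:odd}]
\renewcommand{\qedsymbol}{$\blacksquare$}
If $a\in C$ is better or blocking, then $h(a)=1$ forces $\pi(a)$ to be worse. Suppose that every worse agent of $C$ has a better predecessor. Then $\pi$ maps the better agents of $C$ bijectively to its worse agents. The remaining agents of $C$ are matched to one another. Thus $|C|$ is even, a contradiction.

So some worse agent $a\in C$ has a predecessor that is not better, and $a$ is blocking by \eqref{eq:fact}. Then $\pi(a)$ is worse, and its predecessor $a$ is not better. Repeating this argument around $C$ proves the claim.
\end{proof}

Call a cycle \emph{spoilt} if it has odd length at least 3 and all its agents are blocking. Let $\lambda$ be the number of spoilt cycles. A fixed point of $\pi$ is never worse, so it has positive charge only if it belongs to $X$. By the two claims, the total charge of any cycle $C$ is at most $2|X\cap C|$, plus one if $C$ is spoilt. Hence
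\begin{equation}
\label{eq:one}
\tau\leq2|X|+\lambda.
\end{equation}
No two conformists are consecutive on a cycle, so a spoilt cycle contains at least two blocking deviators. Thus $\lambda\leq\beta/2$, and \eqref{eq:one} gives $|X|\geq|D|/2-3\beta/4$.

Finally, every cycle $C$ has $|D\cap C|\leq3|X\cap C|$. A spoilt cycle contains a member of $X$ and no settled agent. Hence
\begin{equation}
\label{eq:two}
\tau\leq3(|X|-\lambda).
\end{equation}
Adding three times \eqref{eq:one} to \eqref{eq:two} gives $4\tau\leq9|X|$.
\end{proof}

\section{Improving the Guarantees is Intractable}
\label{sec:hard}

Our three reductions share one gadget. A \emph{block} is a set of agents, one of which is its \emph{port}. Attached to the block, but not members of it, are its \emph{option agents}. Each option agent $r$ has a private \emph{companion} $\bar r$ and a set of \emph{watchers} outside its block:
\[
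\bar r:\ r
\qquad\qquad\qquad
r:\ \bar r\quad[\text{watchers of }r]\quad\text{port}.
\]
A set in square brackets is listed in arbitrary order. If $r$ is matched to $\bar r$, then both are settled. If $r$ is matched to the port, we call $r$ \emph{used}. A used option agent blocks with every watcher who prefers it to their own partner.

Given a matching, a block is \emph{open} if one of its option agents is used, and \emph{closed} otherwise. It is \emph{disturbed} if one of its members is matched to an option agent that this member watches.

The simplest block is the \textbf{triangle}, with port $a^0$:
\begin{align*}
a^0&:\ [\text{agents watched by }a^0]\quad[\text{option agents of the block}]\quad a^1\quad a^2\\
a^1&:\ [\text{agents watched by }a^1]\quad a^2\quad a^0\\
a^2&:\ [\text{agents watched by }a^2]\quad a^0\quad a^1.
\end{align*}

\begin{lemma}
\label{lem:triangle}
Let $M$ be a matching and $B$ a triangle.
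\begin{enumerate}
\item[(a)] If $B$ is open, $\{a^1,a^2\}\in M$, and all agents watched by members of $B$ are matched to their companions, then all of $B$ is settled.
\item[(b)] If $B$ is closed and undisturbed, then at most one of its members is settled.
\item[(c)] If $B$ is undisturbed and each member watches a used option agent, then no member is settled.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), no watched agent blocks, and no pair inside $B$ blocks. No option agent of $B$ blocks with the port provided that it is matched, since it ranks the port last. We therefore read (a) with the additional hypothesis that \emph{all unused option agents of $B$ are matched to their companions}; this holds in both of its applications below. In (b), no member is matched outside $B$, so some $a^s$ is unmatched and blocks with $a^{s-1}$ (modulo 3). In (c), each member prefers the used agent that it watches to its partner.
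\end{proof}

\subsection{Deciding Whether Two Groups Suffice}

When $D=A$, Irving's algorithm decides whether one group suffices, and three groups always do. The case in between is hard.

\begin{theorem}
\label{thm:two}
It is {\sf NP-complete} to decide whether the agents of an {\sc sri} instance can be partitioned into two stabilisable sets.
\end{theorem}
\begin{proof}
Two matchings serve as a certificate. For hardness, let $(U,\mathcal S)$ be an instance of {\sc Set Splitting}. A \emph{triangle for} $S\in\mathcal S$ has one option agent labelled $u$ for each $u\in S$. Let $R=\sum_{S\in\mathcal S}|S|$.

For each $S\in\mathcal S$, create one \emph{upper} triangle and $2R+1$ \emph{lower} triangles. Every member of a lower triangle watches all $R$ upper option agents, and members of upper triangles watch nobody. Let $R'$ be the total number of option agents. For each $u\in U$, create a \emph{crowd} of $2R'+1$ agents, each of whom watches all option agents labelled $u$ and accepts nobody else.

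Suppose that a valid colouring exists. In $M_1$, match each upper port to one of its option agents with a red label. In $M_2$, match each lower port to one with a blue label. In both matchings, match the remaining option agents to their companions, and match $a^1$ to $a^2$ in every triangle. Then $M_1$ settles the upper triangles, by Lemma \ref{lem:triangle}(a). It also settles the blue crowds, and the lower option agents and their companions. In the same way, $M_2$ settles all remaining agents.

Conversely, suppose that each agent is settled by $M_1$ or by $M_2$. By counting partners, each $S$ has a lower triangle $B_S$ that is undisturbed in both matchings, and each crowd has a member that is unmatched in both. By Lemma \ref{lem:triangle}(b), every upper triangle is open in at least one matching. We may assume that some upper triangle is open in $M_1$.

By Lemma \ref{lem:triangle}(c), $M_1$ settles no member of any $B_S$, so $M_2$ settles all of them. Hence every $B_S$ is open in $M_2$, and no upper triangle is. All upper triangles are therefore open in $M_1$.

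Colour $u$ red if an option agent labelled $u$ is used in $M_1$, and blue otherwise. No label is used in both matchings, since the unmatched member of its crowd would be blocking in both. The upper triangle for $S$ thus supplies a red element of $S$, and $B_S$ supplies a blue one.
\end{proof}

\subsection{A Layered Construction}

An \emph{option system} over $[K]$ consists of a set $U$ of variables and a set $\Gamma$ of clauses. Each clause is a list of \emph{options}, and each option is a partial map from $U$ to $[K]$. We need no-instances in which satisfying even a few clauses causes conflicts almost everywhere.

\begin{lemma}
\label{lem:gap}
For every integer $K\geq2$ and every $\varepsilon\in(0,1)$, there is a constant $q$ such that it is {\sf NP-hard} to distinguish the following cases for option systems with at most $q$ options per clause.
\begin{description}
\item[Yes:] Some $\sigma:U\to[K]$ extends an option of every clause, and takes each value exactly $|U|/K$ times.
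\item[No:] Whenever one option is picked from each of at least $\varepsilon|\Gamma|$ clauses, at least $(1-\varepsilon)|U|$ variables receive all $K$ values from the picked options.
\end{description}
\end{lemma}
\begin{proof}
Choose integers $d,t\geq1$ with $K(1-1/K)^d\leq\varepsilon/2$ and $(1-\varepsilon/4)^t<\varepsilon$. Take a {\sc Label Cover} instance from Theorem \ref{thm:lc} with $\eta<\varepsilon/(4d)$.

The variables are the pairs $(z,\varphi)$ with $z\in Z$ and $\varphi:\Sigma\to[K]$. The clauses are the tuples in $Y^t$. A clause has one option for each labelling $\ell$ of its vertices whose projections $\rho_{yz}(\ell(y))$ agree at every common neighbour $z$. This option assigns $\varphi(\rho_{yz}(\ell(y)))$ to $(z,\varphi)$, for every $y$ in the tuple, every neighbour $z$ of $y$, and every $\varphi$. The system has polynomial size, and we may take $q=|\Sigma|^t$.

If a labelling $\ell$ satisfies all edges, then $\sigma(z,\varphi)=\varphi(\ell(z))$ shows that we have a yes-instance.

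Now suppose that the value is at most $\eta$, and pick options from at least $\varepsilon|\Gamma|$ clauses. Let $Y_0$ be the set of vertices that occur in those clauses. Then $(|Y_0|/|Y|)^t\geq\varepsilon$, so $|Y_0|>(1-\varepsilon/4)|Y|$. Let $\Lambda(z)$ be the set of labels that the picked options project to $z$, and let $Z_0=\{z:|\Lambda(z)|\leq d\}$.

If $|Z_0|\geq\varepsilon|Z|/2$, then by regularity at least an $\varepsilon/4$ fraction of the edges join $Y_0$ to $Z_0$. Give each $y\in Y_0$ its label in one of the picked options. Give each $z$ with $\Lambda(z)\neq\varnothing$ a uniformly random label from $\Lambda(z)$, and label the other vertices arbitrarily. Every edge between $Y_0$ and $Z_0$ is satisfied with probability at least $1/d$. So the value is at least $\varepsilon/(4d)>\eta$, a contradiction.

Hence $|Z_0|<\varepsilon|Z|/2$. The variable $(z,\varphi)$ receives the values in $\varphi(\Lambda(z))$. For $z\notin Z_0$, the fraction of maps $\varphi$ with $\varphi(\Lambda(z))\neq[K]$ is at most $K(1-1/K)^d\leq\varepsilon/2$. Thus we have a no-instance.
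\end{proof}

We want a used option agent to unsettle the watchers of the values that it assigns. The difficulty is that it could instead be matched to one of these watchers, and so help that watcher's block. We make this effect negligible by arranging the blocks in layers, with far fewer blocks in each layer than in the one below.

Fix an option system as in Lemma \ref{lem:gap}, with $\varepsilon<1/3$. Let $L=\lceil1/\varepsilon\rceil$ and $Q=1+\lceil q/\varepsilon\rceil$. The \textbf{layered instance} is built as follows.
\begin{itemize}
\item For each $j\in[L]$ and each $(\gamma,u)\in\Gamma\times U$, layer $j$ contains $Q^{L-j}$ blocks with clause $\gamma$ and variable $u$. Each of them has \emph{mass} $Q^j$, so all layers have the same total mass.
\item A block has one option agent for each option of its clause.
\item Each block $B$ has designated subsets $B^1,\dots,B^K$ of its members.
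\item Let $r$ be an option agent in layer $j$, with option $o$. Its watchers are the members of $B^{o(u)}$, for every block $B$ in a layer below $j$ whose variable $u$ lies in the domain of $o$.
\end{itemize}
Option agents and companions are conformists. We specify the blocks in the next two subsections. Given a matching, call a block with variable $u$ \emph{exposed} if, for every $k\in[K]$, some used option agent in a higher layer has an option with $o(u)=k$. In an exposed block, every member of $B^1\cup\dots\cup B^K$ watches a used option agent.

\begin{lemma}
\label{lem:layers}
The layered instance has the following properties.
\begin{enumerate}
\item[(a)] In the yes-case, one can match every port to one of its option agents, and all other option agents to their companions, so that in each block $B$ with variable $u$ only members of $B^{\sigma(u)}$ can watch a used option agent.
\item[(b)] In the no-case, for every matching, at least a $1-3\varepsilon$ fraction of the mass lies in undisturbed blocks that are closed or exposed.
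\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use in each block an option that $\sigma$ extends.

For (b), let $n_j$ be the number of blocks in layer $j$. The number of option agents above layer $j$ is at most
\[
qn_j\,(Q^{-1}+Q^{-2}+\cdots)=\frac{qn_j}{Q-1}\leq\varepsilon n_j.
\]
So at most $\varepsilon n_j$ blocks of layer $j$ are disturbed.

Let $j^*$ be the highest layer in which at least an $\varepsilon$ fraction of the blocks are open, with $j^*=0$ if there is none. In each layer above $j^*$, at least a $1-\varepsilon$ fraction of the blocks are closed. If $j^*>0$, then at least $\varepsilon|\Gamma|$ clauses have an open block in layer $j^*$. Pick one used option there for each such clause. By the no-condition, at least a $1-\varepsilon$ fraction of the blocks in each layer below $j^*$ are exposed.

The required blocks therefore carry at least a $(1-1/L)(1-2\varepsilon)\geq1-3\varepsilon$ fraction of the mass.
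\end{proof}

\subsection{Weighted Deviators}

\begin{theorem}
\label{thm:weighted}
For every fixed $\delta\in(0,1)$, it is {\sf NP-hard} to distinguish instances of {\sc Weighted-Settle-sri} with optimum at least $(1-\delta)w(D)$ from those with optimum at most $(1/3+\delta)w(D)$. This holds with positive integer weights bounded by a constant depending only on $\delta$.
\end{theorem}
\begin{proof}
Build the layered instance with $\varepsilon=\delta/3$ and $K=\lceil1/\varepsilon\rceil$. Let each block $B$ be a triangle, with $B^1=B$ and $B^2=\dots=B^K=\varnothing$. Its three members are deviators, each with weight equal to the mass of $B$.

In the yes-case, extend the matching of Lemma \ref{lem:layers}(a) by the pair $\{a^1,a^2\}$ in every triangle. By Lemma \ref{lem:triangle}(a), all triangles with $\sigma(u)\neq1$ are settled. They carry a $1-1/K\geq1-\delta$ fraction of the weight.

In the no-case, Lemma \ref{lem:triangle}(b) and (c) show that an undisturbed triangle that is closed or exposed has at most one settled member. By Lemma \ref{lem:layers}(b), at most a $1/3+3\varepsilon$ fraction of the weight is settled.
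\end{proof}

Together with Corollary \ref{cor:third}(b), this determines the approximability of the weighted problem.

\begin{corollary}
{\sc Weighted-Settle-sri} can be approximated within $1/3$ in polynomial time, but not within any larger constant, unless {\sf P}$=${\sf NP}.
\end{corollary}

\subsection{Unweighted Deviators}

Without weights, a heavy block must be large, and a single unmatched port must unsettle half of it. To settle \emph{all} deviators in the yes-case, the block must also be able to adapt to either value of its variable. A chain of 4-cycles has both properties.

\begin{theorem}
\label{thm:unweighted}
For every fixed $\delta\in(0,1/2)$, it is {\sf NP-hard} to distinguish instances of {\sc Settle-sri} in which $D$ is stabilisable from those in which no matching settles more than $(1/2+\delta)|D|$ deviators.
\end{theorem}
\begin{proof}
Build the layered instance with $\varepsilon=\delta/3$ and $K=2$. Each block is a \textbf{chain}, consisting of a conformist port $p$ and \emph{cells} $V_1,\dots,V_m$, where $m$ is the mass of the block. Cell $V_i$ consists of four deviators $v_i^0,\dots,v_i^3$, with superscripts modulo 4. Put $V_0=\{p\}$. The lists are
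\begin{align*}
p&:\ [\text{option agents of the block}]\quad[V_1]\quad[V_2]\ \cdots\ [V_m]\\
v_i^s&:\ v_i^{s+1}\quad[\text{agents watched by }v_i^s]\quad[V_0\cup\dots\cup V_{i-1}]\quad v_i^{s-1}\quad[V_{i+1}]\ \cdots\ [V_m].
\end{align*}
The set $B^1$ consists of the deviators with odd superscript, and $B^2$ of those with even superscript.

In the yes-case, start from the matching of Lemma \ref{lem:layers}(a). In a block with variable $u$, match every member of $B^{\sigma(u)}$ to its first choice. These agents are settled. Any other deviator $v_i^s$ is matched to $v_i^{s-1}$, and we check each agent that it prefers. The agent $v_i^{s+1}$ and all agents watched by $v_i^s$ have their first choices. The port prefers its option agent to $v_i^s$, and members of earlier cells prefer their partners within those cells. So $D$ is stabilisable.

For the no-case, fix any matching $M$. In an undisturbed exposed block, a deviator who lacks its first choice blocks with a used option agent. At most two members of a cell have their first choice, so at most $2m$ deviators of the block are settled. The same bound holds for closed blocks.

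\begin{claim}
\label{cl:chain}
A closed undisturbed chain with $m$ cells has at most $2m$ settled deviators.
\end{claim}
\begin{proof}[Proof of Claim \ref{cl:chain}]
\renewcommand{\qedsymbol}{$\blacksquare$}
No member of the chain is matched outside it. Call a member of $V_i$ \emph{forward} if it is unmatched or matched into some $V_j$ with $j>i$. Call it \emph{backward} if it is matched into some $V_j$ with $j<i$. For $i\geq1$, let $f_i$, $b_i$ and $t_i$ count the forward, backward and settled members of $V_i$. Note that $f_i+b_i$ is even. We show that
\begin{equation}
\label{eq:cell}
t_i\leq2+\frac{b_i-f_i}{2}.
\end{equation}

Suppose first that $f_i\geq1$. A forward agent $v_i^s$ blocks with $v_i^{s-1}$, who ranks it first. No non-empty proper subset of the cell is closed under $s\mapsto s-1$, so at least $\min\{4,f_i+1\}$ members are blocking. If $f_i=1$, then $t_i\leq2$ and, by parity, $b_i\geq1$. If $f_i=2$, then $t_i\leq1$. If $f_i\geq3$, then $t_i=0$. In each case \eqref{eq:cell} holds.

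Now suppose that $f_i=0$. The set $V_0\cup\dots\cup V_i$ has odd size, so one of its members, say $x$, is unmatched or matched beyond $V_i$. As $f_i=0$, we have $x\in V_0\cup\dots\cup V_{i-1}$, and $x$ prefers every member of $V_i$ to $M(x)$. The cell contains $(4-b_i)/2$ pairs of $M$. In each of them, one agent $v_i^s$ is matched to $v_i^{s-1}$ and hence blocks with $x$. Thus $t_i\leq4-(4-b_i)/2$, which is \eqref{eq:cell}.

Every backward agent has a forward partner, possibly the port. So $\sum_{i\geq1}b_i\leq1+\sum_{i\geq1}f_i$. Summing \eqref{eq:cell} gives $\sum_{i\geq1}t_i\leq2m+1/2$, and the left-hand side is an integer.
\end{proof}

Each block has $4m$ deviators, which is proportional to its mass. By Lemma \ref{lem:layers}(b), at most a $1/2+3\varepsilon$ fraction of all deviators are settled.
\end{proof}

Hence the fraction $1/2$ in Theorem \ref{thm:half} is optimal on stabilisable instances, unless {\sf P}$=${\sf NP}. The construction uses few conformists, so it also applies to the classical count of blocking agents.

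\begin{corollary}
\label{cor:minba}
For every fixed $\delta\in(0,1/2)$, it is {\sf NP-hard} to distinguish {\sc sri} instances that have a matching with at most $n^\delta$ blocking agents from those in which every matching has at least $(1/2-\delta)n$ blocking agents.
\end{corollary}
\begin{proof}
Use the construction of Theorem \ref{thm:unweighted} with $\delta/2$, and let $c$ be its number of conformists. Multiply the number of cells in every chain by $\mu=\max\{c^{\lceil1/\delta\rceil},\lceil2c/\delta\rceil\}$. This changes neither $c$ nor the analysis, and the size remains polynomial. Since $n\geq\mu$, the yes-case has a matching with at most $c\leq n^\delta$ blocking agents. In the no-case, every matching has at least $(1/2-\delta/2)(n-c)\geq(1/2-\delta)n$ blocking agents.
\end{proof}

The constant $1/2$ is again optimal: in the first case, Theorem \ref{thm:half} with $D=A$ finds a matching with at most $n/2+3n^\delta/4$ blocking agents.

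\section{Conclusion}
\label{sec:conclusion}

However unstable a roommates instance is, three matchings are enough to give every agent a turn at being settled. For weighted deviators, choosing the best of the three already achieves the optimal approximation ratio, unless {\sf P}$=${\sf NP}. Table \ref{table:results} collects the results.

\begin{table}[!htb]
\centering
\small
\caption{Summary for strict preferences and matchings of arbitrary size. T and C refer to theorems and corollaries of this paper, and $\delta>0$ is any constant.}
\label{table:results}
\begin{tabular}{lll}
\toprule
Number of groups & $D=A$ & Arbitrary $D$\\
\midrule
One & {\sf P} \cite{irving} & {\sf NP-complete} \cite{gkm}\\
Two & {\sf NP-complete} [T\ref{thm:two}] & {\sf NP-complete} [T\ref{thm:two}]\\
Three & always suffice [T\ref{thm:three}] & always suffice [T\ref{thm:three}]\\
\midrule
Deviators & Achievable ratio & {\sf NP-hard} ratio\\
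\midrule
Weighted & $1/3$ [C\ref{cor:third}] & $1/3+\delta$ [T\ref{thm:weighted}]\\
Unweighted, $D$ stabilisable & $1/2$ [T\ref{thm:half}] & $1/2+\delta$ [T\ref{thm:unweighted}]\\
Unweighted & $4/9$ [T\ref{thm:half}] & $1/2+\delta$ [T\ref{thm:unweighted}]\\
\bottomrule
\end{tabular}
\end{table}

Several questions remain. Does {\sc Settle-sri} have a $1/2$-approximation algorithm? By \eqref{eq:one}, our algorithm can fall short of this only when an optimal matching sacrifices entire odd cycles. If $D$ is promised to be stabilisable, can it be split efficiently into two groups, together with matchings that settle them? Our reductions use long preference lists, and the thresholds for lists of bounded length may differ. Finally, does a constant number of groups suffice when agents may have several partners?

\end{document}
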